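\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\tilde A}
\newcommand{\tm}{\tilde\mu}

\begin{document}

\title{On an Elementary Derivation of the Error Rates of Two High Dimensional Classification Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Yao (2016) used random matrix theory to find the asymptotic misclassification probability of the determinant-based criterion for general populations. We give a proof that uses no information on the eigenvalues of the sample covariance matrix. It rests on an identity obtained by deleting one variable, followed by a variance bound. The only external tools are a classical moment inequality and Lyapounov's central limit theorem. Under exactly the original hypotheses, the argument determines the limit for every mean difference. The limit is the formula of Li and Yao when the standardized mean difference is delocalized, and for normal populations. Delocalization is the declared setting of their paper but is missing from the statement of their theorem, and we show that it cannot be omitted. A short proof of their theorem on the trace-based criterion is included.
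\end{abstract}

\section{Introduction}

When the number of variables is comparable to the sample size, estimation error changes the misclassification probability of a discriminant rule even in the limit. For normal populations this effect can be computed from the Wishart distribution. Saranadasa (1993) studied the determinant-based (D-) and trace-based (T-) criteria under normality, and Wang and Jiang (2018) treated Fisher's rule and its bias-corrected version. Li and Yao (2016) extended the analysis of the two criteria to populations generated by independent components.

The criteria are defined as follows. Two $p$-dimensional populations $\Pi_1,\Pi_2$ have means $\mu_1,\mu_2$ and a common covariance matrix $\Sigma$. We observe training samples $x_1,\dots,x_{n_1}$ from $\Pi_1$ and $y_1,\dots,y_{n_2}$ from $\Pi_2$, and a new vector $z$ to be classified. Put $\alpha_i=n_i/(n_i+1)$ and
\[
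A=\sum_{i=1}^{n_1}(x_i-\bar x)(x_i-\bar x)'+\sum_{j=1}^{n_2}(y_j-\bar y)(y_j-\bar y)'.
\]
Adding $z$ to the first or to the second sample changes $A$ into
\[
A_1=A+\alpha_1(z-\bar x)(z-\bar x)'\qquad\text{or}\qquad A_2=A+\alpha_2(z-\bar y)(z-\bar y)'.
\]
The D-criterion chooses $\Pi_1$ if $\det A_1<\det A_2$, and the T-criterion does so if $\tr A_1<\tr A_2$. We write $P(2|1)$ for the probability of choosing $\Pi_2$ when $z$ comes from $\Pi_1$.

The main theorem of Li and Yao concerns the D-criterion, where $A^{-1}$ has to be controlled. Their argument takes from random matrix theory the limits of the first two inverse spectral moments (Bai and Silverstein 2010) and a limit theorem for quadratic forms in the inverse sample covariance matrix (Bai et al. 2009). These are inserted into a seven-term expansion of a conditional variance. We know of no other proof for general populations. One could instead start from deterministic equivalents for regularized inverses (El Karoui and K\"osters 2011; Stark and D\"ornemann 2026). That route also rests on substantial theorems, and the regularization must then be removed, for instance by bounding the smallest eigenvalue.

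Our contribution is a proof that needs none of these results. We treat the $p$ variables, rather than the observations, as the independent units. Each coordinate of the discriminant direction is then an explicit ratio. Its denominator is a residual sum of squares and is close to $n_1+n_2-p$. Its numerator is an affine function of one variable, with coefficients that depend only on the others. A second moment computation gives all the limits required. No Stieltjes transform, fixed point equation or eigenvalue bound appears, and the dependence between $A$ and the sample means needs no separate treatment.

The ingredients have earlier sources. The ratio formula is a form of the partial regression identity of Frisch and Waugh (1933). Residual sums of squares are used to study inverse Gram matrices by Tao and Vu (2010) and D\"ornemann and Dette (2022). Deleting one predictor is a central device of El Karoui et al. (2013). Bounding covariances by deleting a second index is standard in random matrix theory; see Stark and D\"ornemann (2026) for recent averaging bounds with deleted observations.

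The proof also shows that the theorem, as printed, needs a correction. Li and Yao announce that they focus on delocalized mean differences, but their theorem has no such hypothesis and is false without one. We therefore prove a formula that is valid under their hypotheses alone, deduce their formula from it, and identify exactly the mean differences for which theirs holds for all populations. The underlying phenomenon is known. Mai and Liao (2024) found non-normal limits of the same form for ridge-regularized classifiers with finitely many informative factors; see also Yaakoubi et al. (2026).

Section~\ref{sec:D} states the results for the D-criterion and Section~\ref{sec:T} those for the T-criterion. Section~\ref{sec:C} concludes, and all proofs are in the appendix.

\section{The D-criterion}\label{sec:D}

\subsection{Data generation model}

We use the model of Li and Yao, which goes back to Bai and Saranadasa (1996). Let $\Gamma$ be an invertible $p\times p$ matrix with $\Gamma\Gamma'=\Sigma$.
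\begin{itemize}
\item[(a)] An observation from $\Pi_1$ is $\Gamma x^*+\mu_1$, where the coordinates of $x^*$ are independent copies of a variable $\xi$ with mean $0$, variance $1$ and finite fourth moment.
\item[(b)] An observation from $\Pi_2$ is $\Gamma y^*+\mu_2$, where the coordinates of $y^*$ are independent copies of a variable $\zeta$ with mean $0$, variance $1$ and finite fourth moment.
\end{itemize}
The laws of $\xi$ and $\zeta$ are fixed and may differ, while $\Gamma,\mu_1,\mu_2$ vary with $p$. All observations are independent, and $z=\Gamma z^*+\mu_1$ comes from $\Pi_1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and set
\[
n=n_1+n_2-2,\qquad \delta=\mu_2-\mu_1,\qquad \tm=\Gamma^{-1}\delta,\qquad \Delta^2=|\tm|^2=\delta'\Sigma^{-1}\delta .
\]
Throughout, $Z$ is a standard normal variable independent of everything else, and $\Phi$ is its distribution function.

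\subsection{Asymptotic misclassification probability}

\begin{theorem}\label{T1}
In the model (a)--(b), suppose that
\begin{enumerate}
\item $p/n\to y\in(0,1)$ and $n_1/n\to\lambda\in(0,1)$ as $n\to\infty$;
\item $E|\xi|^{4+\eta}$ and $E|\zeta|^{4+\eta}$ are finite for some $\eta>0$.
\end{enumerate}
Put
\[
c=\frac{y}{\lambda(1-\lambda)},\qquad \sigma^2=\frac{c+\Delta^2}{1-y},\qquad \tau^2=\sigma^2-\Delta^2=\frac{c+y\Delta^2}{1-y}.
\]
Then the D-criterion satisfies
\begin{equation}\label{general}
P(2|1)-P\bigl(\tm'z^*+\tau Z>\Delta^2/2\bigr)\to0 .
\end{equation}
If moreover $\Pi_1$ is normal, or if
\begin{equation}\label{deloc}
\frac{\|\tm\|_\infty}{1+\Delta^2}\to0,
\end{equation}
then
\begin{equation}\label{LY}
P(2|1)-\Phi(\vartheta_1)\to0,\qquad
\vartheta_1=-\frac{\Delta^2}{2\sigma}=-\frac{\Delta^2\sqrt{1-y}}{2\sqrt{\frac{y}{\lambda(1-\lambda)}+\Delta^2}} .
\end{equation}
\end{theorem}

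The proof is in Appendix~\ref{app:1}. Assumptions 1 and 2 and the conclusion \eqref{LY} are those of Theorem~1 of Li and Yao. No bound on $\Delta$ or on $\Sigma$ is assumed. Condition \eqref{deloc} holds when $\Delta\to\infty$, and also in the delocalized case $\|\tm\|_\infty\to0$. The latter occurs, for example, when $\|\delta\|_\infty\to0$ and $\Gamma^{-1}$ has bounded absolute row sums.

Formula \eqref{general} has a direct interpretation. Fisher's rule with known parameters errs when $\tm'z^*>\Delta^2/2$. Estimating the parameters adds to this score an independent normal noise of variance $\tau^2$.

\subsection{The role of delocalization}

The added noise is always normal, but $\tm'z^*$ need not be. Take $y=1/5$, $\lambda=1/2$ and $\tm=(2,0,\dots,0)'$, and let $\xi$ and $\zeta$ be uniform on $\{-1,1\}$. Then $\sigma^2=6$ and $\tau^2=2$, so \eqref{general} gives
\[
P(2|1)\to\tfrac14+\tfrac12\Phi(-2\sqrt2)\approx0.251,
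\qquad\text{whereas}\qquad \Phi(\vartheta_1)=\Phi(-2/\sqrt6)\approx0.207 .
\]
Thus Assumptions 1 and 2 alone do not imply \eqref{LY}. The next result, proved in Appendix~\ref{app:2}, shows that no weaker condition on the means can replace \eqref{deloc}.

\begin{proposition}\label{P1}
Suppose that Assumption 1 holds and that the sequence $\tm$ does not satisfy \eqref{deloc}. Then \eqref{LY} fails for some bounded symmetric law, common to $\xi$ and $\zeta$.
\end{proposition}

\section{The T-criterion}\label{sec:T}

The T-criterion involves no matrix inversion and needs no relation between $p$ and $n$. Let $\|\Sigma\|$ be the spectral norm of $\Sigma$, and put
\[
n_*=\min(n_1,n_2),\qquad \kappa=\frac1{n_1}+\frac1{n_2},\qquad V=4\kappa\tr\Sigma^2+4\delta'\Sigma\delta .
\]

\begin{theorem}\label{T2}
In the model (a)--(b), suppose that $p,n_*\to\infty$ and $\|\Sigma\|=o(|\delta|^2)$. Then, for any $B_p>0$ with $B_p^2/V\to1$, the T-criterion satisfies
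\[
P(2|1)-\Phi\Bigl(-\frac{\alpha_2|\delta|^2}{B_p}\Bigr)\to0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:3}. Normal limits of this kind for distance-based classifiers were also obtained by Aoshima and Yata (2014). We include the result because it contains Theorem~2 of Li and Yao, as we now check.

They take $\Sigma$ diagonal and $\Gamma=\Sigma^{1/2}$. Their fourth assumption gives $\sum_l\Sigma_{ll}^{2+b}=o\{(\delta'\Sigma\delta)^{1+b/2}\}$ for some $b>0$. Hence $\|\Sigma\|^2=o(\delta'\Sigma\delta)=o(\|\Sigma\|\,|\delta|^2)$, which is our hypothesis. Their $B_p^2$ is
\[
4\kappa\tr\Sigma^2+4E(\xi^3)\Bigl(\frac1{n_2}-\frac1{n_1}\Bigr)\mathbf 1_p'\Gamma^3\delta+4\Bigl(1-\frac1{n_2}\Bigr)\delta'\Sigma\delta
\]
plus a remainder, written $O(p/n_*^2)$, which collects terms bounded by a multiple of $n_*^{-2}(\tr\Sigma^2+|\mathbf 1_p'\Gamma^3\delta|+\delta'\Sigma\delta)$. By the Cauchy--Schwarz inequality, $\kappa|\mathbf 1_p'\Gamma^3\delta|\le\kappa(\tr\Sigma^2\cdot\delta'\Sigma\delta)^{1/2}\le\sqrt\kappa\,V$. So $B_p^2/V\to1$.

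\section{Conclusion}\label{sec:C}

The error rate of the D-criterion follows from orthogonal projection and moment bounds. The factor $1-y$, usually obtained from the Mar\v{c}enko--Pastur law, enters as the proportion of degrees of freedom left after one variable is regressed on all the others. The argument also controls the individual coordinates of the discriminant direction, and these decide whether the limit is normal.

\appendix
\section{Technical proofs}

The letter $C$ denotes constants independent of $p$, $n_1$ and $n_2$. Let $w$ be a vector of independent variables with mean $0$, variance $1$ and uniformly bounded fourth moments. For deterministic vectors $u$ and $h$, direct expansion gives
\begin{equation}\label{mom}
E(w'u)(w'h)=u'h,\qquad E(w'h)^4\le C|h|^4 .
\end{equation}
We also use the inequality of Whittle (1960, Theorem 2): for $q\ge2$ and a deterministic symmetric matrix $M$,
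\begin{equation}\label{whittle}
E|w'Mw-\tr M|^q\le C(\tr M^2)^{q/2},
\end{equation}
where $C$ depends only on $q$ and on a bound for $\max_iE|w_i|^{2q}$.

\subsection{Proof of Theorem \ref{T1}}\label{app:1}

Collect all the values of the $l$th standardized variable in
\[
w_l=(x^*_{1l},\dots,x^*_{n_1l},\,y^*_{1l},\dots,y^*_{n_2l},\,z^*_l)',\qquad l=1,\dots,p .
\]
These vectors are independent, and each has independent entries. Let $H$ be the space of vectors whose first $n_1$ entries sum to zero, whose next $n_2$ entries sum to zero, and whose last entry is zero. Then $\dim H=n$. If $b_l$ is the orthogonal projection of $w_l$ on $H$, we have $A=\Gamma\tA\Gamma'$, where $\tA=(b_k'b_l)_{k,l\le p}$.

Put $m=n-p+1$ and $G=m\tA^{-1}$, with $G=0$ if $\tA$ is singular. For $J\subset\{1,\dots,p\}$ let $U_J=\operatorname{span}\{b_j:j\notin J\}$. In subscripts we abbreviate $\{l\}$ to $l$ and $\{k,l\}$ to $kl$. Let $R_l$ be the squared distance from $b_l$ to $U_l$.

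\begin{lemma}\label{L1}
The matrix $\tA$ is invertible with probability tending to one, and $\max_l|R_l/m-1|=o_P(1)$.
\end{lemma}

\begin{proof}
We have $R_l=w_l'Q_lw_l$, where $Q_l$ is the orthogonal projection on $H\cap U_l^\perp$. This projection is independent of $w_l$, and $m\le\tr Q_l\le n$. Apply \eqref{whittle} conditionally on $Q_l$, with $q=2+\eta/2$. For every $\varepsilon>0$,
\[
P\Bigl(\max_l|R_l-\tr Q_l|>\varepsilon n\Bigr)\le\frac{Cp\,n^{q/2}}{(\varepsilon n)^q}\to0 .
\]
Since $m/n\to1-y>0$, all the $R_l$ are positive with probability tending to one. In that case the $b_l$ are linearly independent, and $\tr Q_l=m$ for every $l$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{L2}
Let $\nu\in\R^p$ and $u\in H^\perp$ be deterministic, with $|\nu|=O(1)$ and $|u|^2=O(1/n)$. Define $d\in\R^p$ by $d_l=\nu_l+w_l'u$, and let $s^2=E|d|^2=|\nu|^2+p|u|^2$. Then
\[
d'Gd=s^2+o_P(1),\qquad |Gd|^2=\frac{s^2}{1-y}+o_P(1),\qquad \|Gd-\nu\|_\infty=o_P(1).
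\]
\end{lemma}

\begin{proof}
The $d_l$ are independent, and \eqref{mom} shows that $\sum_l\Var(d_l^2)$ and $\sum_lE(d_l-\nu_l)^4$ are $O(1/n)$. Hence
\begin{equation}\label{d}
|d|^2=s^2+o_P(1),\qquad \|d-\nu\|_\infty=o_P(1).
\end{equation}

\emph{Step 1: deleting a variable.} Let $g_J$ be the unique vector in $U_J$ such that $b_j'g_J=d_j$ for all $j\notin J$; set $g_J=0$ if these $b_j$ are linearly dependent. Thus $g_J$ is a function of $(w_j)_{j\notin J}$. Write $g=g_\emptyset$, and define $e\in\R^p$ by
\[
e_l=w_l'g_l=b_l'g_l .
\]
Suppose that $\tA$ is invertible and put $v=\tA^{-1}d$. Then $g=\sum_lv_lb_l$, so $m|g|^2=d'Gd$, and $g_J$ is the orthogonal projection of $g$ on $U_J$. In particular, $g-g_l$ is $v_l$ times the component of $b_l$ orthogonal to $U_l$. Its scalar product with $b_l$ and its squared norm give
\begin{equation}\label{key}
R_lv_l=d_l-e_l,\qquad |g|^2-|g_l|^2=R_lv_l^2 .
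\end{equation}
Moreover $g_l-g_{kl}$ is the projection of $g-g_{kl}$ on $U_l$, and $g_{kl}$ is the point of $U_{kl}$ nearest to $g$. So for $k\ne l$,
\begin{equation}\label{two}
|g_l-g_{kl}|\le|g-g_{kl}|\le|v_kb_k+v_lb_l| .
\end{equation}
By Lemma~\ref{L1}, we may use these relations in all statements in probability.

Since $g_l$ is independent of $w_l$, we have $E\sum_le_l^2/|g_l|^2\le p$, with the convention $0/0=0$. Using $|g_l|\le|g|$, and then \eqref{d}, \eqref{key} and Lemma~\ref{L1}, we obtain
\[
|e|^2\le O_P(1)\,m|g|^2,\qquad m|g|^2\le|d|\,|Gd|,\qquad |Gd|\le O_P(1)(1+|e|).
\]
Thus $|e|^2\le O_P(1)(1+|e|)$, and so $|e|$, $n|v|$ and $n|g|^2$ are all $O_P(1)$. Now \eqref{key} and Lemma~\ref{L1} yield
\begin{equation}\label{approx}
|Gd-(d-e)|=o_P(1),\qquad \sum_l|g_l|^2=\frac pm\,d'Gd+o_P(1).
\end{equation}

\emph{Step 2: a variance bound.} We claim that
\begin{equation}\label{lln}
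d'e=o_P(1),\qquad |e|^2-\sum_l|g_l|^2=o_P(1),\qquad \|e\|_\infty=o_P(1).
\end{equation}
Fix $L>0$, on which constants may now depend. Let $h_J$ be the point nearest to $g_J$ in the ball $\mathcal B=\{h\in H:|h|\le L/\sqrt n\}$. Since $n\max_l|g_l|^2=O_P(1)$, the upper limit of $P(h_l\ne g_l\text{ for some }l)$ tends to zero as $L\to\infty$. It is therefore enough to prove \eqref{lln} for each $L$, with $h_l$ and $w_l'h_l$ in place of $g_l$ and $e_l$. The third assertion then follows from $E\sum_l(w_l'h_l)^4=O(1/n)$.

For the other two, let $D=n^{-1}\sum_{k\ne l}|h_l-h_{kl}|^2$, which is at most $4L^2$. The nearest point map is 1-Lipschitz and $E\sum_l|b_l|^2=pn$. Hence, by \eqref{two},
\[
D\le\frac{2L}{n^{3/2}}\sum_{k\ne l}|g_l-g_{kl}|
\le\frac{4Lp}{n^{3/2}}\,|v|\Bigl(\sum_l|b_l|^2\Bigr)^{1/2}=O_P(n^{-1/2}),
\]
and bounded convergence gives $ED\to0$.

Let $F_l(h)$ stand either for $d_l\,w_l'h$ or for $(w_l'h)^2-|h|^2$. In both cases $F_l(0)=0$. For deterministic $h,\tilde h\in\mathcal B$, it follows from $u\perp H$, \eqref{mom} and the Cauchy--Schwarz inequality that
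\[
EF_l(h)=0,\qquad E\{F_l(h)-F_l(\tilde h)\}^2\le\rho_l^2|h-\tilde h|^2,\qquad \rho_l^2=C(\nu_l^2+1/n).
\]
These relations apply conditionally to $h_l$ and $h_{kl}$, which do not involve $w_l$. For $k\ne l$, neither $h_k$ nor $F_l(h_{kl})$ involves $w_k$. Integrating first over $w_k$ gives $E\{F_k(h_k)F_l(h_{kl})\}=0$, whence
\[
E\{F_k(h_k)F_l(h_l)\}=E\bigl[F_k(h_k)\{F_l(h_l)-F_l(h_{kl})\}\bigr]
\le\frac{L}{\sqrt n}\,\rho_k\rho_l\bigl(E|h_l-h_{kl}|^2\bigr)^{1/2}.
\]
Sum over $k\ne l$ using the Cauchy--Schwarz inequality, and add the diagonal terms. Since $\sum_l\rho_l^2=O(1)$,
\[
E\Bigl\{\sum_lF_l(h_l)\Bigr\}^2\le\Bigl(\frac{L^2}{n}+L\sqrt{ED}\Bigr)\sum_l\rho_l^2\to0 .
\]
This proves \eqref{lln}.

\emph{Step 3: the limits.} Combine \eqref{d}, \eqref{approx} and \eqref{lln}. Up to terms $o_P(1)$, we get in turn
\[
d'Gd=|d|^2-d'e=s^2,\qquad |e|^2=\frac{y}{1-y}\,s^2,\qquad |Gd|^2=|d|^2+|e|^2=\frac{s^2}{1-y}.
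\]
Finally, $\|Gd-\nu\|_\infty\le\|d-\nu\|_\infty+\|e\|_\infty+o_P(1)=o_P(1)$.
\end{proof}

We use the central limit theorem in the following standard form. Vectors of $\R^p$ are extended by zeros, and $\xi_1,\xi_2,\dots$ are independent copies of $\xi$.

\begin{lemma}\label{L3}
Let $t\in\R^p$ be independent of $z^*$. Suppose that $\|t-\beta\|_\infty\to0$ and $|t|\to a$ in probability, for a fixed $\beta\in\ell^2$ and a constant $a$. Then
\[
t'z^*\Rightarrow\sum_l\beta_l\xi_l+(a^2-|\beta|^2)^{1/2}Z .
\]
\end{lemma}

\begin{proof}
By passing to almost surely convergent subsequences and conditioning, we may assume that $t$ is deterministic. Let $k\to\infty$ so slowly that $k\|t-\beta\|_\infty^2\to0$. Then $\sum_{l\le k}t_l\xi_l\to\sum_l\beta_l\xi_l$ in mean square. The sum over $l>k$ is independent of this one, its variance tends to $a^2-|\beta|^2$, and $\sum_{l>k}|t_l|^3\le|t|^2\max_{l>k}|t_l|\to0$. It is therefore asymptotically $N(0,a^2-|\beta|^2)$, by Lyapounov's theorem, or trivially if this variance is zero.
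\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Put $a_1=\bar x^*$, $a_2=\bar y^*+\tm$ and $d=\alpha_2a_2-\alpha_1a_1$. When $A$ is invertible, the identity $\det(A+ff')=(1+f'A^{-1}f)\det A$ shows that $\det A_1-\det A_2$ has the sign of
\[
K=\alpha_1(z^*-a_1)'G(z^*-a_1)-\alpha_2(z^*-a_2)'G(z^*-a_2)=2(Gd)'z^*+K_0,
\]
where
\[
K_0=(\alpha_1-\alpha_2)\,z^{*\prime}Gz^*+\alpha_1a_1'Ga_1-\alpha_2a_2'Ga_2 .
\]
The vector $Gd$ depends only on the training samples. It suffices to show that every subsequence has a further subsequence along which the conclusions hold. So we may assume that $\Delta\to\Delta_0\in[0,\infty]$.

Suppose first that $\Delta_0<\infty$, and let $\sigma_0=\lim\sigma$. The space $H^\perp$ is spanned by the indicator vectors of the two samples and by the last coordinate vector. Hence Lemma~\ref{L2} applies to $z^*/\sqrt p$, $a_1$, $a_2$ and $d$, with $s^2$ equal to $1$, $p/n_1$, $\Delta^2+p/n_2$ and $\Delta_0^2+c+o(1)$ respectively. Since $p(\alpha_1-\alpha_2)=O(1)$ and $\alpha_i(1+1/n_i)=1$,
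\[
K_0=p\alpha_1\Bigl(1+\frac1{n_1}\Bigr)-p\alpha_2\Bigl(1+\frac1{n_2}\Bigr)-\alpha_2\Delta^2+o_P(1)=-\Delta_0^2+o_P(1).
\]
The same lemma gives $|Gd|=\sigma_0+o_P(1)$ and $\|Gd-\tm\|_\infty=o_P(1)$.

Permuting the coordinates of $\tm$ does not change the law of $K$, so we may assume that $|\tm_1|\ge|\tm_2|\ge\cdots$. Then $|\tm_l|\le\Delta/\sqrt l$, and a diagonal argument gives a subsequence with $\|\tm-\beta\|_\infty\to0$ for some $\beta\in\ell^2$, where $|\beta|\le\Delta_0<\sigma_0$. Apply Lemma~\ref{L3} to $t=Gd$ and to $t=\tm$. Both $(Gd)'z^*$ and $\tm'z^*+\tau Z$ converge in law to
\begin{equation}\label{S}
S=\sum_l\beta_l\xi_l+(\sigma_0^2-|\beta|^2)^{1/2}Z .
\end{equation}
This law is continuous. So ties are negligible, and both probabilities in \eqref{general} tend to $P(S>\Delta_0^2/2)$. Under \eqref{deloc} we have $\beta=0$. In that case, and also when $\xi$ is normal, $S$ is $N(0,\sigma_0^2)$, which gives \eqref{LY}.

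If $\Delta_0=\infty$, apply Lemma~\ref{L2} to $a_2/\Delta$ and $d/\Delta$ instead of $a_2$ and $d$. We get $K_0/\Delta^2=-1+o_P(1)$ and $|Gd|=O_P(\Delta)$. Conditioning on the training samples gives $(Gd)'z^*=O_P(\Delta)$, so $P(2|1)\to0$. By Chebyshev's inequality, the second probability in \eqref{general} and $\Phi(\vartheta_1)$ are both at most $4\sigma^2/\Delta^4$, which also tends to zero.
\end{proof}

\subsection{Proof of Proposition \ref{P1}}\label{app:2}

Along a subsequence, $\Delta\ge\|\tm\|_\infty\ge\varepsilon(1+\Delta^2)$ for some $\varepsilon>0$, and so $\Delta$ is bounded. The preceding proof gives a further subsequence, not depending on the law of $\xi$, along which $P(2|1)\to P(S>\Delta_0^2/2)$. Here $S$ is given by \eqref{S}, with $\beta\ne0$ and $\Delta_0>0$.

Let $\xi$ and $\zeta$ take each of the values $\pm\theta^{-1/2}$ with probability $\theta/2$, and the value $0$ otherwise. For every $k$ and $x>0$,
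\[
P\Bigl(\Bigl|\sum_l\beta_l\xi_l\Bigr|>x\Bigr)\le k\theta+x^{-2}\sum_{l>k}\beta_l^2 .
\]
So $\sum_l\beta_l\xi_l\to0$ in probability as $\theta\to0$, and
\[
\lim_{\theta\to0}P(S>\Delta_0^2/2)=\Phi\Bigl(-\frac{\Delta_0^2}{2(\sigma_0^2-|\beta|^2)^{1/2}}\Bigr)<\Phi\Bigl(-\frac{\Delta_0^2}{2\sigma_0}\Bigr).
\]
Hence \eqref{LY} fails for every sufficiently small fixed $\theta$. \qed

\subsection{Proof of Theorem \ref{T2}}\label{app:3}

Let $M=\Gamma'\Gamma$, which has the same eigenvalues as $\Sigma$, and let $r=\alpha_2\bar y^*-\alpha_1\bar x^*$. Expanding the squares gives
\[
T:=\tr A_1-\tr A_2=2(Mr)'z^*+T_1+T_2-\alpha_2|\delta|^2,
\]
where
\[
T_1=(\alpha_1-\alpha_2)z^{*\prime}Mz^*+\alpha_1\bar x^{*\prime}M\bar x^*-\alpha_2\bar y^{*\prime}M\bar y^*,\qquad
T_2=2\alpha_2\delta'\Gamma(z^*-\bar y^*).
\]
Each of $\bar x^*$, $\bar y^*$ and $r$ has independent, identically distributed, centered coordinates, whose fourth moments after standardization are bounded by \eqref{mom}. The coordinates of $r$ have variance $\kappa\{1+o(1)\}$.

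Since $\alpha_i(1+1/n_i)=1$, we have $ET_1=0$. As $|\alpha_1-\alpha_2|\le\kappa$, inequality \eqref{whittle} with $q=2$ gives $ET_1^2\le C\kappa^2\tr\Sigma^2=o(V)$. Also $ET_2^2\le4\delta'\Sigma\delta$ and $E\{(Mr)'z^*\}^2=E|Mr|^2\sim\kappa\tr\Sigma^2$. In particular, $T+\alpha_2|\delta|^2=O_P(\sqrt V)$.

We may assume that $|\delta|^2/\sqrt V\to\omega\in[0,\infty]$. If $\omega=\infty$, both terms in the conclusion tend to zero. If $\omega<\infty$, the hypothesis gives $\|\Sigma\|^2=o(V)$ and $\delta'\Sigma\delta\le\|\Sigma\|\,|\delta|^2=o(V)$. Therefore
\[
T_2=o_P(\sqrt V),\qquad V\sim4\kappa\tr\Sigma^2,\qquad \kappa^2\tr\Sigma^4\le\kappa^2\|\Sigma\|^2\tr\Sigma^2=o(V^2).
\]
Put $t=2Mr/\sqrt V$, so that $E|t|^2\to1$. By \eqref{whittle} and \eqref{mom}, both $\Var|t|^2$ and $E\sum_lt_l^4$ are at most $C\kappa^2\tr\Sigma^4/V^2$, which tends to zero. Lemma~\ref{L3}, with $\beta=0$ and $a=1$, now gives $T/\sqrt V\Rightarrow Z-\omega$. So $P(2|1)\to\Phi(-\omega)$, which is also the limit of $\Phi(-\alpha_2|\delta|^2/B_p)$. \qed

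\end{document}
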